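\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{OldTheorem}{Theorem A}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Ai}{Ai}

\title[The Koml\'os--Gaposhkin constant]{The sharp Koml\'os--Gaposhkin inequality for orders 4, 6 and all large even orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60E15, 42C05, 33C45}
\keywords{multiplicative system, Khintchine inequality, Hermite polynomial, sub-Gaussian sequence}

\begin{document}
\begin{abstract}
Let $\nu$ be even, and let $\phi_k$ be real random variables with $\|\phi_k\|_\nu\le1$ such that every product of exactly $\nu$ distinct members has mean zero. For $\nu=4$, $\nu=6$ and all sufficiently large even $\nu$ we prove that the best constant in the $L^\nu$ Khintchine inequality for such systems is the largest zero of the $\nu$-th probabilists' Hermite polynomial. It is therefore asymptotic to $2\sqrt\nu$. As an application, we determine the sets of orders at which vanishing mixed moments force a uniformly bounded sequence to be sub-Gaussian.
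\end{abstract}
\maketitle

\section{Introduction}
A sequence of real random variables $\phi_k\in L^\nu$ is called $\nu$-orthogonal if
\begin{equation}\label{orth}
\E[\phi_{n_1}\phi_{n_2}\cdots\phi_{n_\nu}]=0\quad\text{whenever } n_1<n_2<\dots<n_\nu .
\end{equation}
Nothing is assumed about products of any other length. The multiplicative systems of Alexits \cite{Alex}, which include bounded martingale differences, are those satisfying \eqref{orth} for every $\nu$. Koml\'os \cite{Kom} and Gaposhkin \cite{Gap} discovered that a single even order already gives a Khintchine inequality, and with it the almost sure convergence of series with square summable coefficients.

\begin{OldTheorem}[Koml\'os, Gaposhkin]
For each even $\nu\ge4$ there is a constant $K(\nu)$ such that every $\nu$-orthogonal system with $\|\phi_k\|_\nu\le1$ satisfies
\begin{equation}\label{KG}
\Big\|\sum_{k=1}^na_k\phi_k\Big\|_\nu\le K(\nu)\Big(\sum_{k=1}^na_k^2\Big)^{1/2},\qquad a_k\in\mathbb R.
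\end{equation}
\end{OldTheorem}

From now on $K(\nu)$ denotes the least such constant. Karagulyan \cite{Kar} pointed out that Koml\'os's argument gives only $K(\nu)\lesssim\nu$, even for uniformly bounded systems. Assuming that $|\phi_k|\le1$ and that \eqref{orth} holds at \emph{all} orders up to $\nu$, he obtained the optimal constant $((\nu-1)!!)^{1/\nu}\sim\sqrt{\nu/e}$. For martingale differences with $\|\phi_k\|_\nu\le1$, Rio \cite{Rio} proved \eqref{KG} with the constant $\sqrt{\nu-1}$.

Under the single condition \eqref{orth}, all the earlier bounds known to us grow at least linearly. Pisier \cite[Theorem 2.1]{Pis} bounded the norm of a $\nu$-orthogonal sum by $2\nu$ times that of its square function, so $K(\nu)\le2\nu$. The same condition is studied as Type IV superorthogonality in \cite{GPRY,Pang}. Linear growth is optimal in the square function inequality (see \cite{Pang}), so this route cannot give a smaller order.

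We ask for the exact value of $K(\nu)$. Define the Hermite polynomials by $e^{xt-t^2/2}=\sum_jH_j(x)t^j/j!$, and let $z_\nu$ be the largest zero of $H_\nu$.

\begin{theorem}\label{T1}
For every even $\nu\ge4$ we have $K(\nu)\ge z_\nu$. This lower bound holds already for $\{-1,1\}$-valued systems and equal coefficients.
\end{theorem}

\begin{theorem}\label{T2}
There is an absolute constant $\nu_0$ such that $K(\nu)=z_\nu$ for $\nu=4$, for $\nu=6$ and for all even $\nu\ge\nu_0$. In particular, $K(4)=\sqrt{3+\sqrt6}$.
\end{theorem}

We have not computed $\nu_0$. We expect equality also for the finitely many even orders $8\le\nu<\nu_0$, but do not prove it. The asymptotics of $z_\nu$ give the following.

\begin{corollary}\label{C1}
As $\nu\to\infty$ through even integers, $K(\nu)\sim2\sqrt\nu$. Hence $K(\nu)\le C\sqrt\nu$ for all even $\nu\ge4$, with an absolute constant $C$.
\end{corollary}

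Thus discarding all the lower order conditions in Karagulyan's inequality costs asymptotically the factor $2\sqrt e$, and discarding boundedness as well costs nothing more. The number $z_\nu$ is also Davis's best constant in the inequality $\|W_T\|_\nu\le z_\nu\|T^{1/2}\|_\nu$ for stopped Brownian motion \cite{Dav}, although our systems have no martingale structure.

As in \cite{Pis,GPRY}, we use \eqref{orth} through an elementary symmetric polynomial of degree $\nu$ whose integral vanishes. For large $\nu$ the proof has four steps. 1) In a smallest extremal counterexample, a change of density makes the sum constant wherever it is nonzero, and variations control the individual functions (Lemma \ref{L1}). 2) We replace the coefficients by suitably scaled hyperbolic tangents and form the corresponding symmetric polynomial (Lemma \ref{L4}). 3) Its atypical values contribute very little (Lemma \ref{L7}). 4) Its typical values make the integral positive (Lemmas \ref{L2} and \ref{L3}), which is a contradiction.

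Section \ref{S2} contains the lemmas and Section \ref{S3} the proofs of the two theorems. In Section \ref{S4} we characterize the sets of orders that force a uniformly bounded sequence to be sub-Gaussian.

\section{Preliminary lemmas}\label{S2}
We write $z=z_\nu$ and $N_0=z^2/4$. The Euclidean norm of a vector is $|v|$, the coefficient of $t^\nu$ in $F$ is $[t^\nu]F$, and $\|g\|=\max_{|t|\le3/2}|g(t)|$ for analytic $g$. Unless stated otherwise, $c$ and $C$ are positive absolute constants which may change from line to line.

\begin{lemma}\label{L1}
Let $\nu\ge4$ be even and suppose $K(\nu)>z$. Then there are a number $K\in(z,\sqrt{z^2+1}]$, a unit vector $a\in\mathbb R^n$ with positive coordinates, and a $\nu$-orthogonal system $\phi_1,\dots,\phi_n$ on a finite measure space $\Omega=\Omega_0\cup\Omega_1$ with the following properties. We have $\int_\Omega\phi_k^\nu=1$, the set $\Omega_1$ has measure one, and $S=\sum a_k\phi_k$ equals $K$ on $\Omega_1$ and $0$ on $\Omega_0$. If $\E$ denotes integration over $\Omega_1$ and $T(v)=\sum v_k(\phi_k-Ka_k)$, then
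\begin{align}
&\E\phi_k=Ka_k\le1,\label{mean}\\
&\E(K\xi+T(v))^\nu\le K^\nu(\xi^2+|v|^2)^{\nu/2},\qquad \xi\in\mathbb R,\ v\in\mathbb R^n,\label{conc}\\
&\phi_k^{\nu-2}\ge K^{-2}\quad\text{a.e. on }\Omega_1.\label{low}
\end{align}
\end{lemma}
\begin{proof}
Let $K_n$ be the best constant in
\begin{equation}\label{hom}
\Big\|\sum_{k=1}^nf_k\Big\|_\nu\le K_n\Big(\sum_{k=1}^n\|f_k\|_\nu^2\Big)^{1/2}
\end{equation}
for $\nu$-orthogonal systems. By scaling, any finite measure is allowed here. We have $K_1=1<z$ and $\sup_nK_n=K(\nu)$. The triangle and Cauchy--Schwarz inequalities give $K_n^2\le K_{n-1}^2+1$. Take the least $n$ with $K_n>z$ and put $K=K_n$.

All the integrands in \eqref{orth} and \eqref{hom} are homogeneous of degree $\nu$. Their integrals do not change if we divide every $f_k$ by a nonvanishing function $h$ and multiply the measure by $h^\nu$. It therefore suffices to consider the coordinate functions on the unit sphere of $\mathbb R^n$ with a probability measure, and weak compactness gives an extremal system. No $f_k$ is zero, since $n$ is minimal. Normalize so that $a_k=\|f_k\|_\nu$ is a unit vector, and put $\phi_k=f_k/a_k$. Let $\Omega_1=\{S\ne0\}$, and change density with $h=S/K$ on $\Omega_1$ and $h=1$ elsewhere. Now $S=K$ on $\Omega_1$, and this set has measure one.

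For $v\perp a$ we have $K\xi+T(v)=\sum(\xi a_k+v_k)\phi_k$ on $\Omega_1$, so \eqref{hom} gives \eqref{conc}. The general case follows from $T(a)=0$ on $\Omega_1$. Taking $\xi=1$ and $v\to0$ gives $\E T(v)=0$ for all $v$, and hence \eqref{mean}.

Finally, let $X\subset\Omega_1$ be measurable, and replace $\phi_k$ by $\phi_k+\varepsilon r\mathbf 1_X$, where $r$ is an independent random sign. This preserves $\nu$-orthogonality. Up to $O(\varepsilon^4)$, the $\nu$-th powers of the two sides of \eqref{hom} increase by
\[
\binom\nu2\varepsilon^2a_k^2K^{\nu-2}\,\E\mathbf 1_X\qquad\text{and}\qquad\binom\nu2\varepsilon^2a_k^2K^{\nu}\,\E[\phi_k^{\nu-2}\mathbf 1_X].
\]
The first cannot exceed the second, which proves \eqref{low}.
\end{proof}

The next lemma adapts Gurvits's capacity argument \cite{Gur} to polynomials with zeros of both signs, by means of a barrier argument in the spirit of \cite{BSS}.

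\begin{lemma}\label{L2}
Let $F$ be a polynomial with only real zeros, positive on $[0,1]$, with $F(0)=1$ and $F'(1)\ge\nu F(1)$. Then
\[
[t^\nu]F\ge\frac1{eF'(0)}\min_{0<r\le1}r^{-\nu}F(r)>0.
\]
\end{lemma}
\begin{proof}
Put $\psi_j=F^{(j+1)}/F^{(j)}$. The derivatives of $F$ have only real zeros, so $\psi_j'=\psi_j(\psi_{j+1}-\psi_j)\le0$ wherever these functions are defined. We construct $1\ge r_0\ge\dots\ge r_{\nu-1}>0$ such that $F^{(j)}>0$ on $[0,r_j]$ and $r_j$ is the first positive solution of $t\psi_j(t)=\nu-j$. The hypothesis gives $r_0$. Given $r_j$, we have $\psi_j\ge(\nu-j)/r_j$ on $[0,r_j]$, so $F^{(j+1)}>0$ there. Also $(t\psi_j)'=\psi_j(1+t\psi_{j+1}-t\psi_j)$ is nonnegative at $r_j$. Thus $r_j\psi_{j+1}(r_j)\ge\nu-j-1$, which gives $r_{j+1}$ if $j<\nu-1$.

The minimum $\mu_j$ of $t^{j-\nu}F^{(j)}(t)$ on $(0,r_j]$ is attained at $r_j$. Hence
\[
\mu_{j+1}\ge r_{j+1}\psi_j(r_{j+1})\mu_j\ge(\nu-j)\frac{r_{j+1}}{r_j}\mu_j,
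\]
and so $\mu_{\nu-1}\ge\nu!\,r_{\nu-1}\mu_0$. Let $s=1/\psi_{\nu-1}(0)$. Monotonicity of $\psi_j(t)$ in $j$ and $t$ gives $1/F'(0)\le s\le r_{\nu-1}$ and
\[
\mu_{\nu-1}\le F^{(\nu-1)}(s)/s\le eF^{(\nu-1)}(0)/s=eF^{(\nu)}(0).
\]
Comparing the two estimates completes the proof.
\end{proof}

We need two classical facts about the Airy function $\Ai$, whose largest zero is $-\omega=-2.338\ldots$ (see \cite[\S6.32 and Theorem 8.22.9]{Sze} and \cite[Lemma 3.7.2]{AGZ}). First, $z=2\sqrt\nu-(\omega+o(1))\nu^{-1/6}$, so $2\nu^{1/3}\le\nu-N_0\le3\nu^{1/3}$ for large $\nu$. Second, locally uniformly in $y\in\mathbb C$,
\begin{equation}\label{PR}
(2\pi)^{-1/4}(\nu!)^{-1/2}\nu^{1/12}e^{-x^2/4}H_\nu(x)\to\Ai(y),\qquad x=2\sqrt\nu+y\nu^{-1/6}.
\end{equation}

\begin{lemma}\label{L3}
Let $\nu$ be large, let $g$ be analytic for $|t|\le3/2$ and real on the real axis, and put $F(t)=\exp(N_0(2t-t^2/2)+g(t))$ and $V=g'(1)$.

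{\rm(i)} If $V\ge0$ and $\|g\|\le C_0\nu^{1/3}$, then, with constants depending only on $C_0$,
\[
[t^\nu]F\ge F(1)\big(c\nu^{-2/3}V-C\nu^{-3/4}\|g\|\big).
\]

{\rm(ii)} There are a number $A\ge c\nu^{-2/3}$ and a linear functional $L$ with $|Lg|\le C\nu^{-1/12}\|g\|$, both depending only on $\nu$, such that for $\|g\|\le\nu^{1/4}$
\[
[t^\nu]F=AF(1)\big(V+Lg+O(\nu^{-1/12}\|g\|^2)\big).
\]
\end{lemma}
\begin{proof}
With $t=e^{i\theta}$, define
\[
I[h]=\frac1{2\pi}\int_{-\pi}^\pi t^{-\nu}e^{N_0(2t-t^2/2-3/2)}h(t)\,d\theta .
\]
Then $[t^\nu]F=F(1)I[e^{g-g(1)}]$, and the kernel has modulus $e^{-N_0(1-\cos\theta)^2}\le e^{-c\nu\theta^4}$. The generating function of $H_j$ gives
\[
J(V):=I[e^{V(t-1)}]=e^{-3N_0/2-V}N_0^{\nu/2}H_\nu\big(z+V/\sqrt{N_0}\big)/\nu!.
\]
In particular $J(0)=0$. By Stirling's formula, $e^{-N_0}N_0^\nu/\nu!\sim(2\pi\nu)^{-1/2}$. Together with \eqref{PR}, this shows that $\nu^{1/3}J(y\nu^{1/3})\to\Ai(y-\omega)$ locally uniformly in $\mathbb C$. The convergence persists after division by $y$, and $\Ai(y-\omega)/y$ is positive on $[0,\infty)$. Therefore $A:=J'(0)\ge c\nu^{-2/3}$, and $J(V)\ge c\nu^{-2/3}V$ for $0\le V\le2C_0\nu^{1/3}$.

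Write $g(t)-g(1)=V(t-1)+\tilde g(t)$. Then $|V|\le2\|g\|$, and $|\tilde g|\le C\|g\|\theta^2$ on the unit circle. In case (i),
\[
\big|I[e^{g-g(1)}]-J(V)\big|\le C\|g\|\int_{\mathbb R}\theta^2e^{C\sqrt\nu\theta^2-c\nu\theta^4}d\theta\le C\nu^{-3/4}\|g\|.
\]
In case (ii), put $Lg=I[\tilde g]/A$ and apply $I$ to
\[
e^{g-g(1)}=1+V(t-1)+\tilde g+O\big(\|g\|^2\theta^2e^{C\nu^{1/4}|\theta|}\big),
\]
using $I[1]=0$ and $I[t-1]=A$.
\end{proof}

For the rest of this section, $\nu$ is large and even, $K(\nu)>z$, and $\{\phi_k\}$ is the system of Lemma \ref{L1}. Put
\[
\alpha_k=\frac{Ka_k}2,\qquad N=\sum\alpha_k^2=\frac{K^2}4,\qquad G=\sum\alpha_k^4,\qquad\Gamma=G+N-N_0.
\]
Then $0<\alpha_k\le1/2$, $0\le\nu-N\le3\nu^{1/3}$, $G\le\nu/4$ and $G\le\Gamma\le G+1/4$. By \eqref{low}, after removing a null set,
\begin{equation}\label{low2}
\phi_k^2\ge1-C\nu^{-1}\log\nu\quad\text{on }\Omega_1.
\end{equation}

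\begin{lemma}\label{L4}
There is $\tau\in[\log2,1)$ with $\tau^3G\le N(1-\tau)^2$ such that
\[
b_k=\frac{\tanh\tau\alpha_k}\tau,\quad f(t)=\sum\Big(\frac12\log(1-t^2b_k^2)+2\alpha_k\artanh tb_k\Big),\quad B=\tau^{-\nu}e^{f(\tau)}
\]
satisfy
\begin{equation}\label{fB}
f'(1)\ge N+G,\qquad B\ge e^{3N/2},\qquad\min_{0<r\le1}r^{-\nu}e^{f(r)}\ge Be^{-C\sqrt G}.
\end{equation}
\end{lemma}
\begin{proof}
For $0\le s\le1$ let
\begin{align*}
\Psi(s)&=\sum_k(\alpha_k\sinh2s\alpha_k-\sinh^2s\alpha_k)\\
&=2\sum_k\alpha_k^2\sum_{j\ge0}(2\alpha_k)^{2j}\Big(\frac{s^{2j+1}}{(2j+1)!}-\frac{s^{2j+2}}{(2j+2)!}\Big).
\end{align*}
All terms are nonnegative and $2\alpha_k\le1$. Consequently
\[
\Psi(s)\le2N(1-e^{-s}),\qquad s^3G\le\Psi(s)-N(2s-s^2)\le8G.
\]
So $\Psi(\tau)=N$ for some $\tau\in[\log2,1)$, and then $\tau^3G\le N(1-\tau)^2\le8G$.

We have $tf'(t)=\sum(2\alpha_ky_k-y_k^2)/(1-y_k^2)$ with $y_k=tb_k$. This sum increases in each $y_k\in[0,\alpha_k]$ and equals $\Psi(s)$ when $y_k=\tanh s\alpha_k$. Since $\tanh\alpha_k\le b_k\le\alpha_k$, we get $f'(1)\ge\Psi(1)\ge N+G$. It also follows that $f(r)-N\log r$ has its minimum on $(0,1]$ at $\tau$. Hence $r^{-\nu}e^{f(r)}\ge\tau^{\nu-N}B\ge Be^{-C\sqrt G}$. Finally, $f(\tau)=2N\tau-\sum\log\cosh\tau\alpha_k$, so $\log B\ge N(2\tau-\tau^2/2-\log\tau)\ge3N/2$.
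\end{proof}

Note that $0\le\alpha_k-b_k\le\alpha_k^3/3$. Define on $\Omega$
\[
F(t)=\prod_k(1+tb_k\phi_k),\qquad P=[t^\nu]F,\qquad w=\sum_k a_k^2\phi_k^\nu .
\]
Then $\int_\Omega w=1$, and $\int_\Omega P=0$ by $\nu$-orthogonality. We shall eventually contradict the following estimate.

\begin{lemma}\label{L5}
We have $\E P\le e^N(1-\E w)$.
\end{lemma}
\begin{proof}
Let $Q=(\sum a_k^2\phi_k^2)^{1/2}$, so $Q^\nu\le w$. On $\Omega_0$ we have $|\sum b_k\phi_k|=|\sum(\alpha_k-b_k)\phi_k|\le NQ/6$. If $Q>0$, use $|1+tx|\le\exp(x\operatorname{Re}t+x^2|t|^2/2)$ and Cauchy's estimate on $|t|=1/Q$. This gives $|P|\le e^{2N/3}w$ on $\Omega_0$, which is trivial if $Q=0$. Now integrate over $\Omega_0$.
\end{proof}

From here on we work on $\Omega_1$. For $|\sigma|\le1$ put
\[
h_k=\tanh2\tau\alpha_k,\qquad q_k(\sigma)=\int_0^{2\tau\alpha_k}\frac{\tanh^2s}{1-\sigma^2\tanh^2s}\,ds .
\]
Differentiation with respect to the upper limit shows that
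\begin{equation}\label{q}
\artanh\sigma h_k=2\sigma\tau\alpha_k-\sigma(1-\sigma^2)q_k(\sigma).
\end{equation}
Put also
\[
g_1(t)=\sum(\phi_k-2\alpha_k)(\artanh tb_k-t\alpha_k),\qquad\Phi(y)=(1+y^2/K^2)^{\nu/2}.
\]
The terms $t\alpha_k$ can be omitted from $g_1$, because $T(\alpha)=0$. By \eqref{mean}, $\E g_1=0$.

\begin{lemma}\label{L6}
There is a random variable $Y\ge0$ with
\[
\max_{|\sigma|\le1}|T(q(\sigma))|\le1.9\,\tau^3\sqrt G\,Y,\qquad\|g_1\|\le C\sqrt G\,Y,\qquad\E\Phi(Y)\le C\nu^2 .
\]
Moreover, $\E Y^2\le C\log\nu$.
\end{lemma}
\begin{proof}
If $|v|\le1$, then $\E(K\cos\theta+T(v)\sin\theta)^\nu\le K^\nu$ by \eqref{conc}. The mean of $\cos^\nu\theta$ is at least $1/(\nu+1)$, so averaging over $\theta$ gives $\E\Phi(T(v))\le\nu+1$. Let $v(s)$, $0\le s\le1$, be a smooth curve with $|v|\le1$ and $|v'|\le C$. Integrating the derivative of $\Phi(T(v(s)))$ and using $|\Phi'(x)y|\le\nu(\Phi(x)+\Phi(y))$, we obtain $\E\max_s\Phi(T(v(s)))\le C\nu^2$.

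The integrand in $q_k$ is at most $\sinh^2s\le1.39s^2$. Thus $0\le q_k\le1.9\tau^3\alpha_k^2$, and also $|q_k'|\le C\alpha_k^2$. On $|t|=3/2$ the function $\artanh tb_k-t\alpha_k$ and its derivative are $O(\alpha_k^2)$. Let $Y$ be the maximum of $|T(v)|$ along three curves: $q(\sigma)/(1.9\tau^3\sqrt G)$, and the real and imaginary parts of $(\artanh tb_k-t\alpha_k)_k/(C\sqrt G)$, $|t|=3/2$. The three displayed bounds follow. The last assertion is Jensen's inequality applied to $Y^2$.
\end{proof}

Define random variables $\rho>1$ and $R>0$ by
\begin{equation}\label{R}
e^R=\rho^\nu=\Phi\big(\min\{1,\sqrt G\}\,Y\big)+4Nw .
\end{equation}
Then $\E e^R\le C\nu^2$. Since $4Nw=\sum(2\alpha_k)^2\phi_k^\nu$, we also have
\begin{equation}\label{rho}
|2\alpha_k\phi_k|\le\rho,\qquad\sum_{k:\,|\phi_k|>\rho}\frac{\alpha_k^2\phi_k^2}{\rho^2}\le1,\qquad\sqrt G\,Y\le2(1+\sqrt G)\sqrt{N(\rho^2-1)}.
\end{equation}

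\begin{lemma}\label{L7}
On $\Omega_1$ we have $|P|\le\nu^CB\exp(R-c\min\{R,\nu\})$.
\end{lemma}
\begin{proof}
Let $t=\tau e^{i\theta}/\rho$, $\sigma=\rho^{-1}\cos\theta$ and $\beta_k=\tanh\tau\alpha_k$. Both $\beta_k$ and $h_k=2\beta_k/(1+\beta_k^2)$ are comparable to $\alpha_k$, and $h_k\le\tanh1$. Omitting the index $k$, we have
\[
|1+tb\phi|^2=(1+\beta^2)(1+\sigma h\phi)-\beta^2(1-\phi^2/\rho^2).
\]
Suppose first that $|\phi|\le\rho$. Since $|\sigma|\rho\le1$, this gives
\[
\log|1+tb\phi|^2\le\log(1+\beta^2)+\log(1+\sigma h\phi)-c\alpha^2\sigma^2(\rho^2-\phi^2).
\]
Linear interpolation at the points $\pm1$ yields, for some $|\xi|\le\rho$,
\[
\log(1+\sigma h\phi)=\frac12\log(1-\sigma^2h^2)+\phi\artanh\sigma h-\frac{\sigma^2h^2(\phi^2-1)}{2(1+\sigma h\xi)^2}.
\]
Put $\lambda(\sigma)=\log(1+\beta^2)+\frac12\log(1-\sigma^2h^2)$. By \eqref{low2}, the last two displays imply
\[
\log|1+tb\phi|^2\le\lambda(\sigma)+\phi\artanh\sigma h-c\alpha^2\sigma^2(\rho^2-1)+C\alpha^2\nu^{-1}\log\nu .
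\]
If $|\phi|>\rho$, this holds with the extra term $C\alpha^2\phi^2/\rho^2$. Indeed, the left side is at most $2\sigma\beta\phi+\beta^2\phi^2/\rho^2$, and the right side is $2\sigma\beta\phi+O(\alpha^2\phi^2/\rho^2)$. Summing over $k$ and using \eqref{q}, \eqref{rho} and $T(\alpha)=0$, we get
\begin{equation}\label{logF}
\log|F(t)|^2\le\Lambda(\sigma)-\sigma(1-\sigma^2)T(q(\sigma))-c\nu\sigma^2(\rho^2-1)+C\log\nu,
\end{equation}
where $\Lambda(\sigma)=\sum(\lambda_k(\sigma)+2\alpha_k\artanh\sigma h_k)$. Note that $\Lambda(\sigma)\le\Lambda(|\sigma|)$ and $\Lambda(1)=2f(\tau)$.

Let $u=1-|\sigma|$. By \eqref{q}, $\artanh|\sigma|h_k\le2|\sigma|\tau\alpha_k$. Therefore
\begin{align*}
\Lambda(1)-\Lambda(|\sigma|)&=\sum_k\int_{\artanh|\sigma|h_k}^{2\tau\alpha_k}(2\alpha_k-\tanh s)\,ds\\
&\ge4N\int_{|\sigma|\tau}^\tau(1-s)\,ds=4N\Big(\tau(1-\tau)u+\frac{\tau^2u^2}2\Big)=:\Delta .
\end{align*}
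Since $\tau>2/3$, we have $\Delta\ge4N\tau(1-\tau)u(1+u)$ and $\Delta\ge c\nu u^2$. Next, $|\sigma|\sqrt{\rho^2-1}\le\sqrt{1-\sigma^2}$, and $(1-\sigma^2)^{3/2}\le u(1+u)$ because
\[
(1+u)^2-u(2-u)^3=(1-3u+u^2)^2+2u^2 .
\]
Lemma \ref{L4} gives $\tau^3\sqrt G\le\tau(1-\tau)\sqrt N$. So by Lemma \ref{L6} and \eqref{rho},
\begin{align*}
|\sigma(1-\sigma^2)T(q(\sigma))|&\le3.8\,\tau^3(1+\sqrt G)\sqrt N\,u(1+u)\\
&\le0.95\Delta+C\sqrt\nu\,u\le0.96\Delta+C .
\end{align*}
Thus \eqref{logF} becomes
\[
\log|F(t)|^2\le2f(\tau)-c\nu\big((1-|\sigma|)^2+\sigma^2(\rho^2-1)\big)+C\log\nu .
\]
The bracket is at least $\frac14\min\{1,\rho-1\}$, and $\nu(\rho-1)\ge R$. Cauchy's estimate on $|t|=\tau/\rho$ finishes the proof.
\end{proof}

\begin{lemma}\label{L8}
Let $g_0(t)=f(t)-N_0(2t-t^2/2)$ and $\ell=\frac12\sum\alpha_k^2(\phi_k^2-1)$. Then $\|g_0\|\le C\Gamma$ and $g_0'(1)\ge\Gamma$. On the event $R\le\nu/20$ we have, for $|t|\le3/2$,
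\[
F(t)=\exp\big(N_0(2t-t^2/2)+g(t)\big),\qquad g=g_0+g_1-\ell t^2+g_2,
\]
where $g_2$ is analytic, real on the real axis, and
\begin{align}
&\|g_2\|\le C\sum\alpha_k^3(1+|\phi_k|)|\phi_k^2-1|,\label{g2}\\
&\|g_1\|+|\ell|+\|g_2\|\le C\big(R+\log\nu+\sqrt{GR}\big).\label{size}
\end{align}
\end{lemma}
\begin{proof}
The claims on $g_0$ follow from Taylor's formula and \eqref{fB}. If $R\le\nu/20$, then $y=tb_k$ satisfies $|y|\max\{1,|\phi_k|\}\le0.8$ by \eqref{rho}. Expand
\[
\log(1+y\phi_k)-\tfrac12\log(1-y^2)-\phi_k\artanh y
\]
in powers of $y$. The first term is $-y^2(\phi_k^2-1)/2$. For $j\ge3$ the coefficient of $y^j$ is $(\phi_k^j-\phi_k)/j$ or $(1-\phi_k^j)/j$, according as $j$ is odd or even. Its modulus is at most $|\phi_k^2-1|\max\{1,|\phi_k|\}^{j-2}$. As $\alpha_k^2-b_k^2=O(\alpha_k^4)$, this proves \eqref{g2}. By \eqref{low2} and Jensen's inequality,
\[
\sum\alpha_k^2|\phi_k^2-1|\le N(w^{2/\nu}-1)+C\log\nu\le C(R+\log\nu).
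\]
This bounds $\ell$ and $g_2$. The bound for $g_1$ follows from Lemma \ref{L6} and \eqref{rho}.
\end{proof}

\section{Proof of Theorems}\label{S3}
\begin{proof}[Proof of Theorem \ref{T1}]
If $\varepsilon\in\{-1,1\}^n$ and $n^{-1/2}\sum\varepsilon_k\to x$ as $n\to\infty$, then $\prod(1+t\varepsilon_k/\sqrt n)\to e^{xt-t^2/2}$ locally uniformly. Permute the coordinates of $\varepsilon$ uniformly at random. All the moments in \eqref{orth} then have a common value, which for large $n$ has the sign of $H_\nu(x)$, provided $H_\nu(x)\ne0$. For small $\eta>0$ the points $x=z\pm\eta$ give opposite signs. So a mixture of the two corresponding distributions is $\nu$-orthogonal. It satisfies $n^{-1/2}\sum\varepsilon_k\ge z-2\eta$ everywhere, and we let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2} for $\nu=4$ and $\nu=6$]
Suppose $K(\nu)>z$ and apply Lemma \ref{L1}, so that $H_\nu(K)>0$. Put
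\[
p_j=\sum a_k^j\phi_k^j,\qquad s=\sum a_k^4,\qquad d_k=1-\E\phi_k^2\ge0,\qquad d=\sum a_k^2d_k=1-\E p_2 .
\]
Since $\E(\phi_k^2-1)^2\le2d_k$, relation \eqref{mean} and the Cauchy--Schwarz inequality give $\E\phi_k^3\ge Ka_k-\sqrt{2d_k}$. Hence
\begin{equation}\label{p3}
\int_\Omega Sp_3\ge K^2s-K\sqrt{2sd}\ge K^2s/2-d .
\end{equation}
Let $e_\nu$ be the $\nu$-th elementary symmetric polynomial of the $a_k\phi_k$. Its integral over $\Omega$ vanishes.

For $\nu=4$, Newton's identities give $24e_4=S^4-6S^2p_2+3p_2^2+8Sp_3-6p_4$. Using $\int_\Omega p_2^2\ge1-2d$ and \eqref{p3}, we obtain
\[
0\ge H_4(K)+(6K^2-14)d+(4K^2-6)s .
\]
This is impossible, since $K^2>3+\sqrt6$.

For $\nu=6$ the identity is
\begin{align*}
720e_6={}&S^6-15S^4p_2+45S^2(2p_2-1)-15p_2^3+40(S^2-3)Sp_3\\
&-90S^2p_4+144Sp_5-120p_6\\
&+\big[45S^2(p_2-1)^2-120S(p_2-1)p_3+40p_3^2+90p_2p_4\big].
\end{align*}
The bracket is nonnegative because $p_3^2\le p_2p_4$. Also $\int_\Omega p_2^3\le1$. Since $Ka_k\le1$, each of $\E p_4$, $K|\E p_5|$ and $\int_\Omega p_6$ is at most $s$. With \eqref{p3} this gives
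\[
0\ge H_6(K)+(15K^4-130K^2+120)d+(20K^4-150K^2-264)s .
\]
As $H_6(\sqrt{11})=-4$, we have $K^2>11$, and the right side is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2} for large $\nu$]
Suppose $K(\nu)>z$. We use the notation of Section \ref{S2} and write $\E[X;\cE]$ for $\E[X\mathbf 1_{\cE}]$.

\medskip\noindent\emph{Case 1: $G\ge\log^2\nu$.}
Let $\cE=\{R\le c_0G\}$, where $c_0>0$ is a small absolute constant. By Lemma \ref{L8}, on $\cE$ we have $\|g\|\le CG$ and $g'(1)\ge G/2$. We claim that
\begin{equation}\label{pos}
P\ge\nu^{-2}\min_{0<r\le1}r^{-\nu}F(r)>0\quad\text{on }\cE.
\end{equation}
If $G\le6\nu^{1/3}$, this follows from Lemma \ref{L3}(i). Otherwise $F'(1)/F(1)=N_0+g'(1)\ge\nu$ and $F'(0)=2N_0+g'(0)\le C\nu$, so it follows from Lemma \ref{L2}.

The event $R\le3\log\nu$ lies in $\cE$, and it has probability at least $1/2$ because $\E e^R\le C\nu^2$. On this event \eqref{pos}, \eqref{size} and \eqref{fB} give $P\ge Be^{-C\sqrt{G\log\nu}}$. By Lemma \ref{L7}, $\E[|P|;\cE^c]\le\nu^CBe^{-cG}$. Therefore
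\[
\E P\ge\tfrac12Be^{-C\sqrt{G\log\nu}}-\nu^CBe^{-cG}\ge\tfrac14e^{3N/2-C\sqrt{\nu\log\nu}}>e^N,
\]
contrary to Lemma \ref{L5}.

\medskip\noindent\emph{Case 2: $G<\log^2\nu$.}
Here $G$ may be arbitrarily small, so we measure all errors relative to $\kappa=\Gamma+\delta$, where $\delta=-\E\ell$. Consider
\[
D=w-1-\frac{\nu\ell}N=\sum_ka_k^2(\phi_k^2-1)^2\sum_{j=0}^{\nu/2-2}\Big(\frac\nu2-1-j\Big)\phi_k^{2j}\ge0 .
\]
We have $\E D+(1-\E w)=\nu\delta/N$, and both terms are nonnegative. So $\delta\ge0$, $\kappa>0$ and
\begin{equation}\label{def}
\E D\le2\delta,\qquad1-\E w\le2\delta .
\end{equation}
By \eqref{low2}, $\phi_k^{2j}\ge c(1+\phi_k^2)$ for $1\le j\le\nu/\log\nu$. Hence
\begin{equation}\label{Z}
Z:=\sum\alpha_k^2(1+\phi_k^2)(\phi_k^2-1)^2\le\frac{C\log\nu}\nu D,\qquad\ell^2\le NZ\le CD\log\nu .
\end{equation}

Let $\cE=\{R\le\log^2\nu\}$. We first dispose of its complement. The inequalities $x^\nu\ge4(|x|^{\nu/2}-1)\ge\nu(x^2-1)$ imply $w\le2+2D$. Thus \eqref{R} gives
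\[
e^R\le1+8N+G\Phi(Y)+8ND .
\]
Off $\cE$ we have $1+8N\le e^R/2$, and so $\E[e^R;\cE^c]\le C\nu^2\kappa$. By \eqref{fB}, $B\le\nu^Ce^{f(1)}$. Also $|\ell|+\|g_1\|\le C\nu\rho^2$ everywhere. With $A$ from Lemma \ref{L3}, these bounds and Lemma \ref{L7} show that the integrand below is at most $\nu^Ce^{R-c\log^2\nu}$ off $\cE$. Consequently
\begin{equation}\label{tail}
\E\Big[1+|\ell|+\|g_1\|+\frac{|P|}{Ae^{f(1)}};\ \cE^c\Big]\le\frac\kappa\nu .
\end{equation}

On $\cE$ we have $Z\le C\nu^{-4/5}$. Indeed, the indices with $|\phi_k|\le1+\nu^{-9/10}$ contribute at most this much by \eqref{low2}. The others contribute at most $2Nw(1+\nu^{-9/10})^{6-\nu}$, and $2Nw\le e^{\log^2\nu}$. By \eqref{g2}, $\|g_2\|\le C\sqrt{GZ}$. Put $\gamma=\Gamma+\|g_1\|+|\ell|+\|g_2\|$. From \eqref{size}, \eqref{def}, \eqref{Z} and Lemma \ref{L6} we get
\begin{equation}\label{small}
\begin{aligned}
&\gamma\le C\log^2\nu\ \text{ on }\cE,&\qquad&\E[\gamma^2;\cE]\le C\kappa\log^2\nu,\\
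&\|g_2\|\le\nu^{-1/3}\ \text{ on }\cE,&&\E[\|g_2\|;\cE]\le\nu^{-1/3}\kappa .
\end{aligned}
\end{equation}

Let $M=g_1'(1)-2g_1(1)$. Then $M=T(v)$, where
\[
v_k=\alpha_k-b_k+\sum_{j\ge1}\frac{2j-1}{2j+1}b_k^{2j+1},\qquad0\le v_k\le\frac{2\alpha_k^3}3+\frac{\alpha_k^5}{1-\alpha_k^2}\le\alpha_k^3 .
\]
So $|v|^2\le G/4$, and \eqref{conc} with $K^2\le4\nu$ gives
\begin{equation}\label{M}
\E(1-M/\nu)^\nu\le(1+K^2|v|^2/\nu^2)^{\nu/2}\le e^{\Gamma/2}.
\end{equation}
On $\cE$ put $U=\log F(1)-f(1)=g_1(1)-\ell+g_2(1)$. By Lemma \ref{L8}, $g'(1)\ge2U+\Gamma+M-C\|g_2\|$. Since $\|g\|+|M|\le C\gamma$, Lemma \ref{L3}(ii) yields
\[
\frac P{Ae^{f(1)}}\ge e^U\Big(2U+\Gamma+M+\frac{M^2}\nu+\eta\Big),\qquad\eta=Lg-C\|g_2\|-C\nu^{-1/12}\gamma^2 .
\]
By \eqref{small}, $|\eta|\le1$ and $|M|\le\nu/2$ on $\cE$. Apply $x\ge2-2e^{-x/2}$ to the bracket, and then the inequality between the arithmetic and geometric means. On $\cE$ we obtain
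\begin{equation}\label{key}
\begin{aligned}
\frac P{Ae^{f(1)}}&\ge2e^U-e^{-\Gamma-M-M^2/\nu}-e^{-\eta}\\
&\ge1+2U-e^{-\Gamma}(1-M/\nu)^\nu+\eta-\eta^2 .
\end{aligned}
\end{equation}
Recall that $\E g_1=0$, $\E\ell=-\delta$ and $\|g_0\|\le C\kappa$. By \eqref{tail}, \eqref{small} and the linearity of $L$,
\[
\E[U;\cE]=\delta+O(\nu^{-1/3}\kappa),\qquad\E[Lg;\cE]=O(\nu^{-1/12}\kappa).
\]
Using \eqref{small} once more, we see that $\E[\eta;\cE]$ and $\E[\eta^2;\cE]$ are $O(\nu^{-1/13}\kappa)$. Now integrate \eqref{key} and apply \eqref{tail} and \eqref{M}:
\[
\frac{\E P}{Ae^{f(1)}}\ge2\delta+1-e^{-\Gamma/2}-C\nu^{-1/13}\kappa\ge\frac{c\kappa}{\log^2\nu}.
\]
The last step uses $\Gamma\le\log^2\nu+1$. By \eqref{fB} it follows that $\E P\ge\nu^{-C}e^{3N/2}\kappa$. But Lemma \ref{L5} and \eqref{def} give $\E P\le2e^N\kappa$, a contradiction for large $\nu$.

Thus $K(\nu)\le z_\nu$, and Theorem \ref{T1} gives equality.
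\end{proof}

\section{Lacunary sets of orders}\label{S4}
Uniformly bounded multiplicative sequences are sub-Gaussian (see \cite{Kar}). We can now say exactly which orders are needed for this.

\begin{definition}
A sequence $\{\phi_k\}$ is sub-Gaussian if there is a constant $C_\phi$ such that $\|\sum a_k\phi_k\|_p\le C_\phi\sqrt p\,|a|$ for all $p\ge2$ and all finitely supported $a$.
\end{definition}

\begin{theorem}\label{T3}
For a set $\mathcal N$ of positive integers the following are equivalent.

{\rm(i)} Every uniformly bounded real sequence that is $\nu$-orthogonal for all $\nu\in\mathcal N$ is sub-Gaussian.

{\rm(ii)} There is $\lambda>1$ such that every interval $[p,\lambda p]$, $p\ge1$, contains an even element of $\mathcal N$.
\end{theorem}
\begin{proof}
Assume (ii), and normalize so that $|\phi_k|\le1$. For $p\ge4$ choose an even $\nu\in\mathcal N\cap[p,\lambda p]$. Corollary \ref{C1} gives $\|\sum a_k\phi_k\|_p\le K(\nu)|a|\le C\sqrt{\lambda p}\,|a|$, which implies (i).

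Suppose (ii) fails. For every $i\ge2$ there is then an integer $l\ge i$ such that $\mathcal N$ has no even element in $(l,n]$, where $n=il$. We use Karagulyan's extension lemma \cite[Lemma 2.2]{Kar} in the following special case. If $\mu=\sum_{j=1}^l\binom nj$, then $n$ functions equal to $1$ on $[0,1)$ extend to $[-1,1]$-valued functions on $[0,1+\mu)$ such that every nonempty product of at most $l$ distinct members has integral zero.

Normalize the measure and multiply all these functions by one independent random sign. The resulting block is $\nu$-orthogonal for every $\nu\in\mathcal N$, since odd orders vanish by symmetry and orders above $n$ impose no condition. Put $p=l\log(ei)\ge i$. As $1+\mu\le(en/l)^l=e^p$, the sum of the block has modulus $n$ with probability at least $e^{-p}$.

Place the $i$-th block on an event of probability $2^{-i}$, with these events disjoint, and let it vanish elsewhere. The union of the blocks is $\nu$-orthogonal for all $\nu\in\mathcal N$. For the $i$-th block, $\|n^{-1/2}\sum\phi_k\|_p\ge\sqrt n/(2e)$, while $n/p=i/\log(ei)\to\infty$. So (i) fails.
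\end{proof}

\begin{corollary}
A uniformly bounded real sequence satisfying \eqref{orth} for $\nu=2^j$, $j=1,2,\dots$, is sub-Gaussian. The orders $\nu=j!$ do not suffice, even together with all odd orders.
\end{corollary}

\begin{thebibliography}{99}
\bibitem{Alex} G. Alexits, \emph{Convergence problems of orthogonal series}, Pergamon Press, 1961.
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An introduction to random matrices}, Cambridge University Press, 2010.
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput. \textbf{41} (2012), 1704--1721.
\bibitem{Dav} B. Davis, \emph{On the $L^p$ norms of stochastic integrals and other martingales}, Duke Math. J. \textbf{43} (1976), 697--704.
\bibitem{Gap} V. F. Gaposhkin, \emph{The convergence of series in weakly multiplicative systems of functions}, Mat. Sb. \textbf{89} (1972), 355--365.
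\bibitem{GPRY} P. T. Gressman, L. B. Pierce, J. Roos and P.-L. Yung, \emph{A new type of superorthogonality}, Proc. Amer. Math. Soc. \textbf{152} (2024), 665--675.
\bibitem{Gur} L. Gurvits, \emph{Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all}, Electron. J. Combin. \textbf{15} (2008), R66.
\bibitem{Kar} G. A. Karagulyan, \emph{Probability inequalities for multiplicative sequences of random variables}, arXiv:2001.01070.
\bibitem{Kom} J. Koml\'os, \emph{On the series $\sum c_k\varphi_k$}, Studia Sci. Math. Hungar. \textbf{7} (1972), 451--458.
\bibitem{Pang} Y. Pang, \emph{A short proof of an identity related to Type IV superorthogonality}, arXiv:2312.15533.
\bibitem{Pis} G. Pisier, \emph{An inequality for $p$-orthogonal sums in non-commutative $L_p$}, Illinois J. Math. \textbf{44} (2000), 901--923.
\bibitem{Rio} E. Rio, \emph{Moment inequalities for sums of dependent random variables under projective conditions}, J. Theoret. Probab. \textbf{22} (2009), 146--163.
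\bibitem{Sze} G. Szeg\H{o}, \emph{Orthogonal polynomials}, 4th ed., Amer. Math. Soc., 1975.
\end{thebibliography}
\end{document}
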